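# Key Coherence Sets the Worst-Case Size of a Continuous Recall Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Alvarez (2026) showed that a continuous state needs $N(d+p)$ coordinates to continue softmax attention exactly over $N$ tokens. We determine how much of that cost remains when the memory only has to return a stored value given its key. Keys are unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\mu$ in absolute value. The encoder is deterministic and continuous, the decoder is arbitrary, and guarantees are worst-case.

Suppose that $N$ is even, $\mu\to0$, $\mu N\to\infty$, and either $N=o(d)$ or $\log N=o(\mu^2d)$. For binary values, the least achievable fraction of wrong recalls with $m$ coordinates is
$$\frac12\Big(1-\frac{m}{\mu Nd}\Big)_++o(1).$$
Perfect recall takes $(1+o(1))\mu Nd$ coordinates, although a discontinuous code needs only $N+O(\log(Nd))$ bits. Summing keys in groups of about $1/(2\mu)$ attains the law. In the same regimes, constant-error recall of bounded values in $\mathbb R^p$ takes $\Theta(Np+d+\mu Nd)$ coordinates. So does constant-error approximation of low-temperature softmax attention at the stored keys.

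## 1 How much of the key cache does recall need?

Softmax attention keeps all $N$ of its keys. Alvarez (2026, Theorem 8) proved that no continuous summary can do better if it must reproduce attention exactly, on an open set of queries, after one more token. That paper cautions that restricted queries or averaged errors may lead to a different scale.

Associative recall is such a restriction. The query is one of the stored keys, and the answer is the value stored with it. For orthonormal keys and scalar values, the single vector $\sum_iv_ik_i$ answers every query. For well-separated keys, hashing answers every query without retaining the keys at all. One might therefore expect the $Nd$ key coordinates to disappear once the keys are nearly orthogonal.

Our question is: *how many of these coordinates must a continuous memory retain when the keys have coherence $\mu$?* In the regimes above, the answer for binary values is a $\mu$ fraction, with leading constant one. Below that size, the optimal worst-case error rises linearly to chance level.

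The source's method, invariance of domain, needs a family in which any two histories can be told apart. Recall provides no such local family, because slightly moving the keys never creates a contradiction. We instead construct a sphere of histories on which antipodal points assign opposite values to common keys. The main difficulty is to make this sphere large while every history on it remains incoherent.

## 2 Binary recall: a matching error law

Throughout, $N=2n\ge4$ and $0<\mu<1$. A *$\mu$-dictionary* is an ordered list $h=((k_i,v_i))_{i=1}^N$ with
$$k_i\in\mathbb R^d,\qquad \|k_i\|=1,\qquad |k_i^\top k_j|\le\mu\quad(i\ne j).$$
Until Section 5, the values lie in $\{-1,+1\}$.

We use the memory model of Alvarez (2026). A *summary* is a continuous map $S$ from the $\mu$-dictionaries to $\mathbb R^m$, with $m\ge1$. A *decoder* is any function $\hat v(S(h),q)$. It receives the query key but not that key's position in the list. Define
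$$E(m)=\min_{S,\hat v}\ \max_h\ \#\{i:\hat v(S(h),k_i)\ne v_i\}.$$
Any recurrence with continuous updates produces a summary, so lower bounds on $E$ apply to all such recurrences.

Put
$$\ell=\frac12\Big(1+\frac1\mu\Big),\qquad s=\lceil\ell\rceil-1 .$$
Thus $s\ge1$ is the largest integer strictly below $\ell$. For $0<\varepsilon<1$, our dimension hypothesis is
$$N\le\frac{\varepsilon d}{2}\qquad\text{or}\qquad \mu^2d\ge1300\,\varepsilon^{-3}\ln N. \tag{$H_\varepsilon$}$$
The second alternative permits exponentially many keys. We have not optimized its constant.

**Theorem 1 (Matching recall law).** *Under $(H_\varepsilon)$, for every $m\ge1$,*
$$(1-\varepsilon)\frac N2-\ell\,\frac md\ \le\ E(m)\ \le\ \Big(\frac N2-s\Big\lfloor\frac{m-1}{d}\Big\rfloor\Big)_+ . \tag{1}$$
*The lower bound holds even if the value sequence is fixed to be $+1,-1,+1,-1,\dots$. The upper bound does not need $(H_\varepsilon)$.*

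Each block of $d$ coordinates therefore removes about $\ell$ mistakes. Since the values in the lower bound are known in advance, the entire cost comes from the keys.

**Corollary 2.** *Under $(H_\varepsilon)$, for every $m\ge1$,*
$$\left|\frac{E(m)}N-\frac12\Big(1-\frac m{\mu Nd}\Big)_+\right|\le\frac{\varepsilon+\mu}2+\frac1{\mu N}.$$
*The least dimension $m_*$ that allows perfect recall satisfies*
$$(1-\varepsilon)\frac{\mu Nd}{1+\mu}\le m_*\le\frac{\mu Nd}{1-\mu}+d+1 .$$

**Group sums attain the upper bound.** Let $\sigma$ be the less frequent value, with $\sigma=+1$ in a tie. Split the keys carrying $\sigma$ into consecutive groups of size $s$, the last possibly smaller. Store $\sigma$ and the sums $u_1,\dots,u_t$ of the first $t=\lfloor(m-1)/d\rfloor$ groups, using zero for absent groups. This summary is continuous because binary values are locally constant.

For a stored key $k$,
$$u_g^\top k\ge1-(s-1)\mu\quad\text{if $k$ is in group $g$},\qquad |u_g^\top k|\le s\mu\quad\text{otherwise}. \tag{2}$$
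The inequality $s<\ell$ says exactly that $1-(s-1)\mu>s\mu$. The decoder answers $\sigma$ if some $u_g^\top k$ exceeds $s\mu$, and $-\sigma$ otherwise. It errs only on minority keys outside the stored groups, and there are at most $(n-ts)_+$ of these.

**The attaining state can be written online.** If at most half of the values are known to be positive, fix $\sigma=+1$ and use its coordinate to count the positive tokens. Each positive key is then added to the group selected by the counter. Hence both sides of (1) hold for continuous recurrences on balanced dictionaries.

Without this promise, group the tokens by position and store $\sum v_ik_i$ for each group. As in (2), the group containing the query gives the response of largest magnitude, and that response has the correct sign. This chunked linear attention recalls perfectly with $\lceil N/s\rceil d$ coordinates and a known clock.

**A two-token collision.** Fix a unit vector $c$. For a unit vector $x\perp c$, store $+1$ at $(c+x)/\sqrt2$ and $-1$ at $(c-x)/\sqrt2$. Replacing $x$ by $-x$ exchanges the two keys. If $m\le d-2$, the Borsuk–Ulam theorem gives an $x$ for which the two dictionaries have the same summary, so one of them is recalled incorrectly.

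One pair thus costs about $d$ coordinates. We cannot rotate $n$ pairs independently, because their directions would sometimes align and violate coherence. The next two sections determine how much joint motion is possible.

## 3 From a sphere of matrices to conflicting dictionaries

For an integer $d'\ge1$, let $X\in\mathbb R^{n\times d'}$ have rows $x_1,\dots,x_n$. Write $X_{\{i,j\}}$ for a two-row submatrix, and define the symmetric convex body
$$\mathcal K=\{X:\ \|X_{\{i,j\}}\|_{\rm op}\le1\ \text{ for all } i<j\}.$$
Call $\delta_i=1-\|x_i\|^2$ the *deficit* of row $i$. For $X\in\mathcal K$, the matrix $I_2-X_{\{i,j\}}X_{\{i,j\}}^\top$ is positive semidefinite. Therefore
$$\delta_i\ge0,\qquad |x_i^\top x_j|\le\sqrt{\delta_i\delta_j},\qquad \sum_i\delta_i=n-\|X\|_F^2. \tag{3}$$
Inside $\mathcal K$, long rows are automatically nearly orthogonal. The coherence constraint is thus replaced by the task of staying far from the origin in a convex body.

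Write $\mathbb S^m$ for the unit sphere in $\mathbb R^{m+1}$. A map on it is *odd* if $X(-\theta)=-X(\theta)$.

**Lemma 3 (Long rows force mistakes).** *Let $d=2b+d'$ and $0\le\tau<\mu$. Suppose that $\mathbb R^b$ contains $n$ unit vectors whose pairwise inner products are at most $\tau$ in absolute value. Put $r=(1-\tau/\mu)/\ell$, and let $X:\mathbb S^m\to\mathcal K$ be continuous and odd.*

1. *If $0<r'<r$ and every $X(\theta)$ has at least $t$ rows of deficit at most $r'$, then $E(m)\ge t$.*
2. *If every $X(\theta)$ has total deficit at most $\Delta$, then $E(m)\ge n-\Delta/r$.*

*Both bounds hold on dictionaries with alternating values.*

*Proof.* Write $\mathbb R^d=\mathbb R^b\oplus\mathbb R^b\oplus\mathbb R^{d'}$. Place one copy $c_1,\dots,c_n$ of the given vectors in the first summand and another copy $f_1,\dots,f_n$ in the second. The rows of $X$ lie in the third.

Choose a continuous $\chi:[0,1]\to[0,1]$ equal to one on $[0,r']$ and zero on $[r,1]$. Set
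$$z_i=\chi(\delta_i)\,\frac{x_i}{\|x_i\|},$$
with $z_i=0$ when $x_i=0$. Since $r<1$, the map $\theta\mapsto z_i(\theta)$ is continuous. It is also odd. If $z_i$ and $z_j$ are nonzero and $i\ne j$, then $\delta_i,\delta_j<r$, so (3) gives
$$|z_i^\top z_j|\le\frac r{1-r}\le\frac{1-\tau/\mu}{\ell-1}.$$

Put $\alpha=(1-\mu)/2$, so that $\ell-1=\alpha/\mu$. The last display then implies $\alpha|z_i^\top z_j|\le\mu-\tau$ for all $i\ne j$. Define
$$k_i^\pm(\theta)=\sqrt{1-\alpha}\;c_i\ \pm\ \sqrt\alpha\,\Big(z_i+\sqrt{1-\|z_i\|^2}\;f_i\Big). \tag{4}$$
These are unit vectors, and $(k_i^+)^\top k_i^-=1-2\alpha=\mu$. For keys in different pairs, the absolute inner product is at most
$$(1-\alpha)\tau+(\mu-\tau)+\alpha\tau=\mu .$$
Hence
$$h(\theta)=\big((k_1^+,+1),(k_1^-,-1),\dots,(k_n^+,+1),(k_n^-,-1)\big)$$
is a $\mu$-dictionary that depends continuously on $\theta$.

For any summary $S$, Borsuk–Ulam gives a $\theta$ with $S(h(\theta))=S(h(-\theta))$. Whenever $\delta_i(\theta)\le r'$, we have $\|z_i(\theta)\|=1$. The $f_i$ term in (4) then vanishes, and
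$$k_i^\pm(-\theta)=k_i^\mp(\theta).$$
The two dictionaries therefore share at least $2t$ keys with opposite values. On each such key the decoder gives the same answer for both dictionaries, and this answer is wrong for at least one. One of the two dictionaries incurs at least $t$ mistakes. This proves the first claim.

For the second, at most $\Delta/r'$ rows have deficit above $r'$. Apply the first claim and let $r'\uparrow r$. ∎

## 4 How large can the sphere be?

To match the upper bound, we need total deficit close to $m/d$. That is, the sphere should gain $d$ dimensions for each unit of squared Frobenius norm that it gives up. The following statement holds for every norm. In it, $|\cdot|$ is the Euclidean norm.

**Lemma 4 (A large odd sphere in a convex body).** *Let $K$ be the unit ball of a norm $\|\cdot\|_K$ on $\mathbb R^D$. Suppose that $\mathbb E\|g\|_K\le L$ for a standard Gaussian vector $g$. If $m\le D-3$, there is a continuous odd map $X:\mathbb S^m\to K$ with*
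$$|X(\theta)|^2\ge\frac{D-m-2}{L^2}\qquad\text{for all }\theta .$$

*Proof.* Let $\psi(\theta)=\max_{Y\in K}\langle Y,\theta\rangle$. Put
$$c=D-m-1,\qquad R=\frac{\sqrt{c-1}}L,\qquad T=\{\theta\in\mathbb S^{D-1}:\psi(\theta)\le R\}.$$
We first find an $(m+1)$-dimensional subspace that misses $T$. If $T$ is empty, any subspace will do. Otherwise $\langle g,\theta\rangle\le\|g\|_K\,\psi(\theta)$ gives
$$\mathbb E\max_{\theta\in T}\langle g,\theta\rangle\le LR=\sqrt{c-1}<\frac c{\sqrt{c+1}} .$$
By Gordon's inequality (Appendix A), a standard Gaussian $c\times D$ matrix $\Gamma$ satisfies $\mathbb E\min_{\theta\in T}|\Gamma\theta|>0$. Some realization therefore has a kernel disjoint from $T$, and this kernel has dimension at least $m+1$.

Identify $\mathbb S^m$ with the unit sphere of the chosen subspace. By compactness, $\psi\ge R+\eta$ on it for some $\eta>0$.

For $\lambda>0$, let $X(\theta)$ be the Euclidean projection of $\lambda\theta$ onto $K$. This map is continuous, and it is odd because $K=-K$. The projection maximizes $\langle Y,\theta\rangle-|Y|^2/(2\lambda)$ over $Y\in K$. Hence
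$$|X(\theta)|\ge\langle X(\theta),\theta\rangle\ge\psi(\theta)-\frac{\max_{Y\in K}|Y|^2}{2\lambda}.$$
For large $\lambda$, the right side is at least $R$ on all of $\mathbb S^m$. ∎

**Lemma 5 (Spheres with small deficit).** *For every $m,d'\ge1$, there is a continuous odd map $\mathbb S^m\to\mathcal K$ whose total deficit is everywhere at most*
$$\frac m{d'}+12n\sqrt{\frac{\ln N}{d'}} . \tag{5}$$
*If $d'>n$, then for every $\eta>0$ there is also one whose total deficit is everywhere at most*
$$\frac m{d'-n}+\eta . \tag{6}$$

**Two-row constraints allow more keys than dimensions.** A Gaussian $n\times d'$ matrix has operator norm about $\sqrt{d'}+\sqrt n$. The largest norm among its two-row submatrices is only $\sqrt{d'}+O(\sqrt{\ln n})$. Applying Lemma 4 with $D=nd'$ and this smaller value of $L$ gives (5).

**Few keys allow arbitrarily small coherence.** When $d'>n$, there are large matrix spaces whose nonzero elements all have nearly full row rank. Raising the nonzero singular values toward one leaves a total deficit close to the corank. This gives (6), which has no Gaussian error term.

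Appendix B proves both bounds. Appendix C combines them with Lemma 3 to complete Theorem 1 and Corollary 2.

## 5 Attention: the part of the exact count that survives approximation

Now let the values range over the unit ball of $\mathbb R^p$, and write
$$f_h(q)=\frac{\sum_je^{q^\top k_j}v_j}{\sum_je^{q^\top k_j}} .$$

**Theorem 6 (Vector recall and approximate softmax).** *Assume $(H_{1/2})$, and fix an inverse temperature $\beta\ge\ln(8N)/(1-\mu)$. Consider the following requirements on the decoder's output at every stored key $k_i$ of every $\mu$-dictionary:*

1. *it equals $v_i$;*
2. *it is within $1/2$ of $f_h(\beta k_i)$;*
3. *it is at distance less than $1$ from $v_i$.*

*For each requirement, the least dimension $m$ of a continuous summary satisfies*
$$\tfrac17\,(Np+d+\mu Nd)\ \le\ m\ \le\ 4\,(Np+d+\mu Nd).$$

For fixed $\mu$, and $N$ up to exponential in $d$, the source's count $N(d+p)$ is therefore necessary up to a factor depending on $\mu$. This remains true with constant error, no appended token, and only the stored keys as queries. As $\mu\to0$ that strengthening fails, and the key term shrinks to order $d+\mu Nd$.

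**One vector can address a whole group.** The upper bound stores all the values and one vector for each group of $s$ keys. The vector's inner product with a key in its group encodes that key's position. Its inner product with every other stored key is too small to be read as a position. Appendix D gives this construction and the three lower bounds.

## 6 Finite bits do not see the obstruction

The next statement is a standard retrieval argument (Chazelle et al., 2004; Dietzfelbinger and Pagh, 2008), adapted to separated real keys. We include it for comparison.

**Proposition 7.** *For $\mu\le1/2$, a deterministic measurable encoder with $N+\log_2(Nd)+O(1)$ bits gives perfect recall on all binary $\mu$-dictionaries.*

*Proof.* Distinct stored keys are at distance at least one. Round each key to its nearest point in a $1/3$-net of the sphere of size $U\le7^d$, with a fixed rule for ties. The rounded keys remain distinct, and there are at most $(2U)^N$ rounded dictionaries.

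A random two-coloring of the net agrees with a given rounded dictionary with probability $2^{-N}$. By a union bound, some list of $\lceil2^NN\ln(2U)\rceil$ colorings contains an agreeing coloring for each one. Store the index of the first such coloring. ∎

Counting the bits that must pass from the prefix to the decoder therefore cannot prove Theorem 1. In the regimes of the abstract, perfect recall needs roughly $\mu d$ continuous coordinates per token. A discontinuous code needs one bit per token plus a logarithmic overhead.

**Table 1.** Worst-case state sizes at length $N$.

| Requirement | Encoder | Size | Conditions |
|---|---|---|---|
| Exact softmax continuation (Alvarez, 2026) | continuous | $N(d+p)$ | distinct real keys, open query set |
| Softmax at stored keys, error $1/2$ | continuous | $\Theta(Np+d+\mu Nd)$ | Theorem 6 |
| Perfect binary recall | continuous | $(1+o(1))\mu Nd$ | $(H_\varepsilon)$, $\varepsilon,\mu\to0$, $\mu N\to\infty$ |
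| Perfect binary recall | measurable | at most $N+O(\log(Nd))$ bits | $\mu\le1/2$ |

## 7 Relationship to earlier work and limits of the claims

**Earlier recall bounds count bits or fix the architecture.** Arora et al. (2024) prove an $\Omega(N)$-bit bound for recurrent recall. Haris and Onak (2025) prove space lower bounds for approximating attention. Barnfield et al. (2026), Giorlandino et al. (2026) and Guo et al. (2026) study the capacity of linear associative memories and linear attention. Theorem 1 covers every continuous encoder and every decoder, and its size can far exceed the bit complexity of the same task. We know of no earlier bound in this model that determines the dependence on coherence.

**Topological lower bounds are classical.** The use of Borsuk–Ulam against continuous encoders follows the theory of nonlinear widths (DeVore et al., 1989). Qureshi (2026) studies continuous auxiliary states for approximating linear targets. Pairs of points revolving around centers are familiar from configuration spaces and $k$-regular maps. In that setting, Chisholm (1979) obtains bounds of order $Nd$, for $d$ a power of two, on linear spaces that interpolate at arbitrary distinct points.

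The subspace step in Lemma 4 is Gordon's (1988) sharp form of Milman's low-$M^*$ estimate. The matrix spaces behind (6) are a standard diagonal construction; see Cubitt et al. (2008). The contribution here is the passage from these subspaces, through projection onto the two-row body, to incoherent dictionaries without losing the leading constant.

**The attaining memories are known constructions.** Group sums and their pseudoinverse variant are the memory vectors of Iscen et al. (2018), which descend from correlation-matrix memories (Kohonen, 1972). The threshold $\frac12(1+1/\mu)$ is the coherence threshold of sparse recovery (Donoho and Elad, 2003). Theorem 1 shows that the same number limits all continuous memories.

**Scope.** The lower bounds concern deterministic encoders and worst-case real keys. They give no bound for random keys, for randomized encoders facing a fixed input, or for a finite vocabulary. They make no prediction about trained models.

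We do not determine the range in which $N$ is at least of order $d$ and $\mu$ is below a constant multiple of $\sqrt{\ln N/d}$. For $N\ge2d$, the Welch bound forces $\mu\ge1/\sqrt{2d}$, so this window spans a factor of order $\sqrt{\ln N}$. We also leave open the leading constant for vector values, and for online encoders that do not know the majority value.

**Conclusion.** Under $(H_\varepsilon)$, each $d$ coordinates of a continuous memory can remove about $\frac12(1+1/\mu)$ worst-case recall mistakes, and group sums achieve this rate. Of the $Nd$ key coordinates that exact attention requires, approximate recall needs on the order of $d+\mu Nd$.

## Appendix A: Classical inputs

**Borsuk–Ulam** (Matoušek, 2003). Every continuous $F:\mathbb S^m\to\mathbb R^m$ has a point $\theta$ with $F(\theta)=F(-\theta)$.

**Gordon's inequality** (Gordon, 1988). Let $T\subset\mathbb S^{D-1}$ be nonempty and closed. Let $\Gamma\in\mathbb R^{c\times D}$, $g\in\mathbb R^D$ and $g'\in\mathbb R^c$ have independent standard Gaussian entries. Then
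$$\mathbb E\min_{\theta\in T}|\Gamma\theta|\ \ge\ \mathbb E|g'|-\mathbb E\max_{\theta\in T}\langle g,\theta\rangle,\qquad \mathbb E|g'|\ge\frac c{\sqrt{c+1}} .$$

**Gaussian norms** (Davidson and Szarek, 2001). A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$. A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$. Consequently, any $J$ such functions, independent or not, satisfy
$$\mathbb E\max_jF_j\le\max_j\mathbb EF_j+\sqrt{2\ln J}.$$

## Appendix B: Proof of Lemma 5

### B.1 The Gaussian construction

The body $\mathcal K$ is the unit ball of the norm $\max_{i<j}\|X_{\{i,j\}}\|_{\rm op}$ on $\mathbb R^D$, where $D=nd'$. Each term in the maximum is 1-Lipschitz for the Frobenius norm. By Appendix A and $N\ge4$,
$$\mathbb E\|g\|_{\mathcal K}\le\sqrt{d'}+\sqrt2+2\sqrt{\ln n}\le(1+\gamma)\sqrt{d'},\qquad\gamma=4\sqrt{\frac{\ln N}{d'}} .$$
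If $m\le D-3$, Lemma 4 gives a map with
$$\sum_i\delta_i\le n-\frac{n-(m+2)/d'}{(1+\gamma)^2}\le\frac{m+2}{d'}+2\gamma n .$$
The second step uses $1-2\gamma\le(1+\gamma)^{-2}\le1$. If $m\ge D-2$, the zero map satisfies the same final bound. Since $2/d'\le\gamma n$, the total deficit is at most $m/d'+3\gamma n$, which is (5).

### B.2 The rank construction

Let $d'>n$ and $j=\lfloor m/(d'-n)\rfloor$. If $j\ge n$, the zero map satisfies (6), so assume $j<n$.

Given polynomials $P_0,\dots,P_{d'-n}$ of degree at most $j$, define $A\in\mathbb R^{n\times d'}$ by
$$A_{i,i+t}=P_t(i)\qquad(1\le i\le n,\ 0\le t\le d'-n),$$
with all other entries zero. These matrices form a linear space of dimension $(j+1)(d'-n+1)\ge m+1$.

Suppose $A\ne0$, and let $t$ be the least index with $P_t\ne0$. Columns $t+1,\dots,t+n$ form an upper triangular matrix with diagonal $P_t(1),\dots,P_t(n)$. At most $j$ of these entries vanish, so $\operatorname{rank}A\ge n-j$.

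Identify $\mathbb S^m$ with the Frobenius unit sphere of an $(m+1)$-dimensional subspace of this space. By compactness, the $(n-j)$-th largest singular value is at least some $\sigma_0>0$ on that sphere. For $\zeta>0$, put
$$X(A)=(AA^\top+\zeta I)^{-1/2}A .$$
This map is continuous and odd. Its values have operator norm at most one, so they lie in $\mathcal K$. Its total deficit is
$$\sum_{a=1}^n\frac{\zeta}{\sigma_a(A)^2+\zeta}\le j+\frac{n\zeta}{\sigma_0^2}.$$
Taking $\zeta=\eta\sigma_0^2/n$ proves (6). ∎

## Appendix C: Proofs of Theorem 1 and Corollary 2

The upper bound was proved in Section 2. For the lower bound, we treat the two alternatives in $(H_\varepsilon)$ separately. In both we use $E(m)\ge\omega E(m)$ for $0<\omega\le1$.

### C.1 Few keys

Suppose $N\le\varepsilon d/2$. In Lemma 3, take $b=n$ and $\tau=0$, using an orthonormal basis. Then $d'=d-2n$ and $d'-n=d-3n\ge(1-\varepsilon)d>0$. Bound (6), with $\eta\downarrow0$, gives
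$$E(m)\ge n-\frac{\ell m}{d-3n}.$$
Multiplying by $\omega=(d-3n)/d\ge1-\varepsilon$ proves (1).

### C.2 Many keys

Suppose $\mu^2d\ge1300\,\varepsilon^{-3}\ln N$. Put $\tau=\varepsilon\mu/3$ and $b=\lceil4\tau^{-2}\ln N\rceil$.

Draw $n$ independent uniform vectors from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, some pair has absolute inner product above $\tau$ with probability at most $n(n-1)e^{-b\tau^2/2}<1$. So the vectors required by Lemma 3 exist. Moreover,
$$2b\le\frac{10\ln N}{\tau^2}=\frac{90\ln N}{\varepsilon^2\mu^2}\le\frac{\varepsilon d}3,$$
and hence $d'=d-2b\ge(1-\varepsilon/3)d$.

Lemma 3 and (5) give
$$E(m)\ge n-\frac{\ell}{1-\varepsilon/3}\left(\frac m{d'}+12n\sqrt{\frac{\ln N}{d'}}\right).$$
Multiply by $\omega=(1-\varepsilon/3)d'/d\ge1-2\varepsilon/3$. Using $\ell\le1/\mu$ and $d'\le d$, we obtain
$$E(m)\ge\Big(1-\frac{2\varepsilon}3\Big)n-\frac{\ell m}d-12n\sqrt{\frac{\ln N}{\mu^2d}} .$$
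The last term is at most $12n\varepsilon^{3/2}/\sqrt{1300}\le\varepsilon n/3$. This proves (1). ∎

### C.3 The normalized law

Put $x=m/(\mu Nd)$. The lower bound in (1) reads
$$\frac{E(m)}N\ge\frac{1-\varepsilon-(1+\mu)x}2 .$$
For $x\le1$, the right side is at least $(1-x)/2-(\varepsilon+\mu)/2$. For $x>1$, use $E(m)\ge0$.

For the other direction, we have $\lfloor(m-1)/d\rfloor\ge m/d-1$ and $(1-\mu)/(2\mu)\le s\le1/\mu$. Hence
$$\frac{E(m)}N\le\frac12\big(1-(1-\mu)x\big)_++\frac1{\mu N}\le\frac12(1-x)_++\frac\mu2+\frac1{\mu N}.$$

Finally, $E(m)=0$ in (1) forces $m\ge(1-\varepsilon)nd/\ell=(1-\varepsilon)\mu Nd/(1+\mu)$. The upper bound in (1) vanishes at $m=\lceil n/s\rceil d+1$, which is at most $\mu Nd/(1-\mu)+d+1$. ∎

## Appendix D: Proof of Theorem 6

At query $\beta k_i$, the attention weights of the other tokens sum to at most $Ne^{-\beta(1-\mu)}\le1/8$. Thus $\|f_h(\beta k_i)-v_i\|\le1/4$. Requirement 1 therefore implies requirement 2, which implies requirement 3. It suffices to prove the upper bound for the first and the lower bound for the third.

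### D.1 Exact recall

Since $s<\ell$, we can choose $\eta>0$ with $(1+\eta)s\mu<1-(s-1)\mu$. Fix distinct tags $t_1,\dots,t_s\in[1,1+\eta]$.

Split the tokens by position into $\lceil N/s\rceil$ groups of size at most $s$. Consider a group with keys $k_1,\dots,k_a$ and Gram matrix $G$. The absolute column sums of $G-I$ are at most $(s-1)\mu<1$. By the Neumann series, $G$ is invertible, and $w=G^{-1}(t_1,\dots,t_a)^\top$ satisfies
$$\|w\|_1\le\frac{(1+\eta)s}{1-(s-1)\mu}<\frac1\mu .$$
The vector $u=\sum_iw_ik_i$ depends continuously on the keys. It satisfies $u^\top k_i=t_i$ within the group, and $|u^\top k|\le\mu\|w\|_1<1$ for every other stored key $k$.

Store one such vector per group, together with all the values. For a stored query $q$, exactly one group has $u^\top q\ge1$, and the tag $u^\top q$ identifies the token. Since $s\ge\max(1,\ell-1)\ge\ell/2\ge1/(4\mu)$, the dimension is at most
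$$Np+\lceil N/s\rceil d\le Np+d+4\mu Nd .$$

### D.2 Three lower bounds

Suppose that a summary of dimension $m$ meets requirement 3. Restrict the values to $\pm e_1$ and take the sign of the first output coordinate. This gives perfect binary recall, so $E(m)=0$.

First, Theorem 1 with $\varepsilon=1/2$ gives $m\ge Nd/(4\ell)\ge\mu Nd/4$.

Second, the decompositions in Appendix C have $d'\ge3d/4$ when $\varepsilon=1/2$. If $m<d'$, embed $\mathbb S^m$ in $\mathbb R^{d'}$, and let $X(\theta)$ have first row $\theta$ and all other rows zero. This is a continuous odd map into $\mathcal K$ with one row of zero deficit. Lemma 3 then gives $E(m)\ge1$, a contradiction. Hence $m\ge3d/4$.

Third, fix any admissible keys, such as those in (4). The value lists with $\max_i\|v_i\|=1$ are the image of $\mathbb S^{Np-1}$ under an odd homeomorphism. If $m<Np$, Borsuk–Ulam gives lists $v$ and $-v$ with the same summary. At a key with $\|v_i\|=1$, no output is at distance less than one from both $v_i$ and $-v_i$. Hence $m\ge Np$.

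Adding the three bounds gives
$$Np+d+\mu Nd\le\Big(1+\frac43+4\Big)m\le7m .\qquad∎$$
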